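\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Gradient Precision as a Query Cost:\\
Superpolynomial Frontiers for Low-Dimensional Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact gradients, cutting planes minimize a smooth strongly convex function on $\R^d$ with condition number $\kappa$ in $O(d\log\kappa)$ queries. We show that no guarantee polynomial in $d$ and $\log\kappa$ survives a fixed relative gradient error $\alpha$, however small. For all fixed $\alpha,\eta>0$, every randomized method needs $\kappa^{1/2-\eta}$ queries already in dimension $O(\log^2\kappa)$. More generally, for $\log^6\kappa\le d\le\kappa$ and $1/\kappa\le\alpha\le1/2$, the optimal number of queries is $\kappa^{\Theta(\log d/\log(d/\alpha))}$. The lower bound is a convex function in which reading one weak component of the gradient requires solving a new instance at a finer scale, with all instances at one scale sharing their coordinates. The upper bound is a recursive cutting-plane method whose errors add across scales. Quadratics behave differently: they need only $O_\alpha(d^2\log\kappa)$ queries for every $\alpha<1$. The frontier concerns normwise adversarial error and fixes the exponent up to an absolute constant factor.
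\end{abstract}

\section{Introduction}

A two-variable quadratic already shows what relative error removes. At the point $(1,1)$, the gradient of $\frac12(\kappa x_1^2+x_2^2)$ is $(\kappa,1)$, and for $\kappa\ge100$ an error of one percent can erase its second entry. That entry is certain to be visible only after $x_1$ has been nearly optimized. Here this is a minor obstacle, because the right value of $x_1$ is found once and then reused. For a general convex function, the stiff coordinates may have to be found again whenever the soft ones move, and this dependence can be nested.

Relative error is a standard model for gradients that have been compressed, rounded with a shared exponent, or computed by an inner solver. Gradient descent converges linearly at every error level below one \citep{polyak}, and a recent line of work asks how much error accelerated methods tolerate \citep{gannot,vasin23,kornilov,vasin25,vasin26}. All of those rates are polynomial in $\kappa$. Classical complexity theory has a second regime, in which cutting planes make the cost polynomial in the dimension and logarithmic in $\kappa$ \citep{ny}. It is the basis for regarding convex minimization as a polynomial problem. We ask whether this regime exists under relative error. To our knowledge the question was open for every fixed $\alpha>0$.

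Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge2$ and minimum value $f^\star$. An \emph{$\alpha$-oracle} answers a query $x$ with a vector $g(x)$ satisfying
\begin{equation}
\|g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.
\label{eq:oracle}
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\emph{Query model.} A method knows $(d,\mu,L,\alpha)$ and sees $f$ only through an $\alpha$-oracle. It may randomize, query anywhere, and compute without limit. $T(d,\kappa,\alpha)$ is the smallest query budget with which some method, for every $f$ and every $\alpha$-oracle, outputs $\widehat x$ such that $f(\widehat x)-f^\star\le\frac1{20}(f(0)-f^\star)$ with probability at least $1/2$.
\end{minipage}}
\end{center}

The answer is negative, and the loss can be quantified. First, Theorem~\ref{thm:lower} constructs functions whose query complexity is exponential in a depth parameter while their dimension is only quadratic in it. Corollary~\ref{cor:fixed} deduces that essentially the whole $\sqrt\kappa$ lower bound, which with exact gradients requires dimension polynomial in $\kappa$, holds in dimension $O(\log^2\kappa)$. Second, Theorem~\ref{thm:upper} gives a method that benefits from low dimension at precisions far too coarse for ordinary cuts. Third, Theorem~\ref{thm:frontier} shows that the two bounds agree up to a constant factor in the exponent. Finally, Proposition~\ref{prop:quadratic} shows that quadratics remain polynomial, so no quadratic family could give our lower bound.

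Random hidden directions, Moreau smoothing, inexact proximal steps, and centroid cuts are established tools. What is new is a way of nesting hard instances that reuses coordinates, preserves convexity, and hides every unread direction inside the error allowed by~\eqref{eq:oracle}, together with the recursion that matches it.

\section{Related work}

The model~\eqref{eq:oracle} goes back to \citet{polyak}. The accelerated rate was shown to persist for $\alpha=O(\kappa^{-3/4})$ \citep{gannot,vasin23} and then for $\alpha=O(\kappa^{-1/2})$ \citep{kornilov,vasin25}. The closest work is by \citet{vasin26}. They record $\alpha=O(\kappa^{-1/4})$ as the best sufficient condition, prove that linear-span methods lose the accelerated rate when $\alpha\log\kappa\to\infty$, and ask for the optimal dependence on $\alpha$ and $\kappa$. Their instances are quadratics with affine oracles. An unrestricted method identifies an affine oracle, and hence the minimizer, in $d+1$ queries. We study how the dependence changes when the dimension counts. Our bound applies to all randomized methods and can be exponential in $\sqrt d$.

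For exact oracles, \citet{ny} established the high-dimensional and cutting-plane regimes. Cutting planes tolerate absolute errors that shrink with the target accuracy \citep{gls,kerger}. This requires ever more correct digits as the problem becomes worse conditioned, whereas we hold the number of digits fixed. Superpolynomial lower bounds are known for erroneous \emph{function values} \citep{singer,risteski}. There the oracle supplies no gradient. In our setting it supplies a descent direction at every nonoptimal point, and gradient descent converges to the exact minimizer.

One level of our construction is a variant of Nesterov's chain \citep{nesterov}. We reveal random directions one at a time, as \citet{woodworth} and \citet{carmon} do. Their dimension exceeds the number of queries. Long hidden paths in low dimension appear in lower bounds for Brouwer fixed points \citep{hirsch}, where convexity is not required. Our algorithm takes a cut from the gradient at an approximate proximal point, following \citet{solodov}, and selects its output in the spirit of the accuracy certificates of \citet{nor}. The method for quadratics makes centroid cuts in a space of hypotheses, as in \citet{maass}.

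\paragraph{Conventions.}
Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The lower bounds use an oracle that is a fixed deterministic function of the query. The upper bounds are deterministic and also allow errors that depend on the history.

\section{Query complexity at finite precision}

The main construction has a branching factor $N$ and a depth $k$. Each additional level multiplies the number of queries by $N$ and the condition number by about $N^2/\alpha^2$.

\begin{theorem}[Nested lower bound]
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N\ge2$ and $k\ge1$ be integers, let $0<\alpha\le1/2$, and put $\gamma=\log(N/\alpha)$. If
\begin{equation}
d\ge Ck^2N^3\gamma^3
\qquad\text{and}\qquad
\kappa\ge CN^3\gamma^2\left(\frac{CN^2\gamma}{\alpha^2}\right)^{k-1},
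\label{eq:conditions}
\end{equation}
then $T(d,\kappa,\alpha)\ge N^k$.
\end{theorem}

Taking $N$ to be a large constant makes the factor $\alpha^{-2}$ negligible in the exponent.

\begin{corollary}[Fixed precision]
\label{cor:fixed}
For every $\alpha\in(0,1)$ and $\eta>0$ there is a constant $C_{\alpha,\eta}$ such that
\[
T(d,\kappa,\alpha)\ge\kappa^{1/2-\eta}
\qquad\text{whenever }\kappa\ge C_{\alpha,\eta}\text{ and }d\ge C_{\alpha,\eta}\log^2\kappa .
\]
In particular, $T(d,\kappa,\alpha)$ is not bounded by any polynomial in $d$ and $\log\kappa$.
\end{corollary}

In dimension $\Theta(\log^2\kappa)$, exact gradients solve the same problems in $O(\log^3\kappa)$ queries. The corollary also holds if the oracle reports $f(x)$ with error at most $\alpha(f(x)-f^\star)$; see Remark~\ref{rem:values}.

An ordinary cut through the query point is guaranteed to keep the minimizer only when $\alpha=O(\kappa^{-1/2})$. At lower precision, cuts can still handle a factor of about $\alpha^{-2}$ in the condition number at a time.

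\begin{theorem}[Recursive cutting planes]
\label{thm:upper}
Let $0<\alpha\le c/\log^3\kappa$ and $0<\tau<1$. A deterministic method finds $\widehat x$ with $f(\widehat x)-f^\star\le\tau(f(0)-f^\star)$ using at most
\[
\Bigl(Cd\log\frac\kappa\alpha\Bigr)^{1+\frac{\log(100\kappa)}{2\log(1/(2\alpha))}}\,
\Bigl\lceil\log_2\frac1\tau\Bigr\rceil
\]
queries to any $\alpha$-oracle.
\end{theorem}

Both theorems charge a power of $d$ for each group of scales that the available precision can resolve. Together with gradient descent they determine the tradeoff.

\begin{theorem}[Precision--query frontier]
\label{thm:frontier}
There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, $\log^6\kappa\le d\le\kappa$, and $1/\kappa\le\alpha\le1/2$,
\begin{equation}
c\,\frac{\log\kappa\,\log d}{\log(d/\alpha)}
\le\log T(d,\kappa,\alpha)\le
C\,\frac{\log\kappa\,\log d}{\log(d/\alpha)}.
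\label{eq:frontier}
\end{equation}
\end{theorem}

Within this range, and for $d=\kappa^{o(1)}$, a number of queries polynomial in $d$ and $\log\kappa$ suffices if and only if $\alpha\le\kappa^{-\Omega(1)}$. The gradient must therefore carry $\Omega(\log\kappa)$ correct bits.

\section{Quadratics and the source of hardness}

A quadratic is described by $d(d+3)/2$ numbers. Even a very inaccurate gradient gives a valid cut in the space of those numbers.

\begin{proposition}[Quadratics remain polynomial]
\label{prop:quadratic}
If $f$ is quadratic, then for every $\alpha\in[0,1)$ and $\tau\in(0,1)$ a deterministic method finds $\widehat x$ with $f(\widehat x)-f^\star\le\tau(f(0)-f^\star)$ in $O\bigl(d^2\log\frac{\kappa}{(1-\alpha)\tau}\bigr)$ queries.
\end{proposition}

\begin{table}[h]
\centering
\caption{Queries in dimension $d=\lceil C_{\alpha,\eta}\log^2\kappa\rceil$. The superpolynomial cost needs both inexact gradients and varying curvature.}
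\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Objective & Gradient & Queries & Reference\\
\midrule
smooth, strongly convex & exact & $O(\log^3\kappa)$ & \citep{ny}\\
quadratic & fixed $\alpha\in(0,1)$ & $O(\log^5\kappa)$ & Proposition~\ref{prop:quadratic}\\
smooth, strongly convex & fixed $\alpha\in(0,1)$ & at least $\kappa^{1/2-\eta}$ & Corollary~\ref{cor:fixed}\\
\bottomrule
\end{tabular}
\end{table}

The hard function starts from a convex chain $h$ that discloses $N$ random directions in order. Wherever the $i$th direction is about to influence the gradient, a gate $\theta_i$ switches on a smaller independent instance $F_i$:
\[
F(y,y')=h(y)+\eps\sum_{i=1}^N\theta_i(y)F_i(y').
\]
The variables $y'$ live on a much shorter length scale than $y$. Until $F_i$ is solved, its gradient is large enough that the oracle may omit the $i$th direction altogether. At most one gate is open at any point, so all the $F_i$ use the same variables. The number of instances grows geometrically with the depth, while the number of coordinate blocks grows linearly.

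Two properties make the recursion work. Each $F_i$ is exp-concave, which lets the curvature of $h$ absorb the cross terms created by the gate, and $F$ inherits this property with the same constant. In addition, the gates are locally independent of every undisclosed direction. Otherwise a method could locate the edge of a gate by bisection and recover that direction by finite differences.

\section{Discussion, Limitations, and Conclusion}

A fixed relative gradient error leaves convex minimization solvable to any accuracy, but it removes the polynomial query bound. Equation~\eqref{eq:frontier} determines how that bound returns as the precision grows, up to a constant factor in the exponent. We do not determine this constant, the exact dimension-free exponent at fixed $\alpha$, or the smallest dimension in which Corollary~\ref{cor:fixed} holds. The error is normwise and adversarial. The lower bound does not cover coordinatewise relative error, unbiased noise, or compression that the method controls, and exact function values would defeat it through finite differences. The upper bounds count queries and make no claim about arithmetic cost.

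\section*{Reproducibility statement}

All results are theoretical. Appendix~\ref{app:family} defines the hard family, and Appendices~\ref{app:lower}--\ref{app:frontier} prove the stated bounds.

\appendix

\section{The hard family}
\label{app:family}

We use the following facts throughout \citep{moreau}. For a closed proper convex function $\phi$ and $r>0$, the envelope $\min_p\{\phi(p)+\|x-p\|^2/(2r)\}$ is convex and $1/r$-smooth. Its gradient is $(x-p(x))/r$, where the proximal point $p(x)$ is the minimizer. Both $x\mapsto p(x)$ and $x\mapsto x-p(x)$ are nonexpansive.

\subsection{A chain with gates}

Let $\Gamma\ge10+\log N$ and $B=3N\Gamma$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
\pi(a)=\frac1{1+e^{\Gamma-a}},\qquad
\sigma(a)=\chi(8-a)\sqrt{\pi(a)},\qquad
\psi(a,b)=\log\bigl(1+e^{a-b-\Gamma}+e^{a-2b-\Gamma}\bigr).
\]
For $z\in\R^N$, with the convention $z_0=B$, put
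\[
H(z)=\sum_{i=1}^N\psi(z_{i-1},z_i),\qquad h=e^{H/B},\qquad
\omega_i(z)=\sigma(z_{i-1})\chi(z_i),\qquad\theta_i=\omega_i^2 .
\]
The \emph{gate} $\theta_i$ takes values in $[0,1]$, and it is positive only if $z_{i-1}>6$ and $z_i<2$. Let
\[
Z=\{z\in[-2,B]^N:\ z_i\le z_j+4\text{ for all }1\le j<i\le N\},
\qquad\bar z=(B,\dots,B).
\]
Dots denote derivatives along an arbitrary fixed direction.

\begin{lemma}[One level]
\label{lem:gadget}
At every $z\in Z$ the following hold, with $C$ independent of $N$ and $\Gamma$.
\begin{enumerate}
\item[(a)] $1\le h\le e^2$, $\|\nabla h\|\le1$, and $\|\nabla\theta_i\|\le C\sqrt{\theta_i}$. At most one gate is positive.
\item[(b)] $\dot h^2\le e^2\ddot h$ and $\dot\omega_i^2+|\ddot\theta_i|\le CB\ddot h$.
\item[(c)] If $\min_iz_i\le2$, then $h(z)\ge h(\bar z)+1/2$.
\item[(d)] Suppose $|z_i|<1$ for all $i\ge j$, and let $P$ set these coordinates to zero. Then $\theta_i\circ P=\theta_i$ near $z$ for every $i$, and $\Delta=h-h\circ P$ satisfies
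\[
|\Delta(z)|+\|\nabla\Delta(z)\|\le\frac CB\bigl(\theta_j(z)+Ne^{-\Gamma}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $(a,b)=(z_{i-1},z_i)$. Since $b\ge-2$ and $a-b+4\ge0$,
\[
0\le\psi(a,b)\le\log(1+e^{a-b+4})\le a-b+5.
\]
Summing gives $0\le H\le B+2+5N\le2B$. Each partial derivative of $H$ is at most $3$ in absolute value, so $\|\nabla h\|\le3e^2\sqrt N/B\le1$. The gradient of $\omega_i$ is bounded, and $\nabla\theta_i=2\omega_i\nabla\omega_i$. If $\theta_j>0$, then $z_j<2$. For $i>j$ this forces $z_{i-1}<6$, so $\theta_i=0$.

(b) The function $\psi$ is convex, and $\ddot h=h(\ddot H/B+\dot H^2/B^2)$. This gives the first inequality, and it gives $\ddot\psi\le B\ddot h$ for each summand of $H$. If $\omega_i(z)=0$, then $\dot\omega_i=0$ because $\omega_i\ge0$, and $\ddot\theta_i=2\dot\omega_i^2+2\omega_i\ddot\omega_i=0$.

Otherwise $|b|\le2$. Let $q_0,q_1,q_2$ be the three terms inside the logarithm defining $\psi$, normalized to sum to one. With $\pi=\pi(a)$, we have $q_0\ge c(1-\pi)$ and $q_1,q_2\ge c\pi$. Hence
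\[
\ddot\psi=q_0q_1(\dot a-\dot b)^2+q_0q_2(\dot a-2\dot b)^2+q_1q_2\dot b^2
\ge c\pi\bigl[(1-\pi)\dot a^2+\dot b^2\bigr].
\]
We have $\pi'=\pi(1-\pi)$, and $1-\pi\ge1/2$ on the interval $[6,7]$ where $\chi(8-a)$ varies. Thus $\sigma\le\sqrt\pi$ and $|\sigma'|,|\sigma''|\le C\sqrt\pi(1-\pi)$. The product rule now gives
\[
\dot\omega_i^2+|\omega_i\ddot\omega_i|\le C\pi\bigl[(1-\pi)\dot a^2+\dot b^2\bigr]\le C\ddot\psi .
\]

(c) Suppose $z_j\le2$. Summing $\psi(a,b)\ge a-b-\Gamma$ over the first $j$ terms gives $H(z)\ge2B/3-2$. Also $H(\bar z)\le2Ne^{-\Gamma}\le2$. Therefore $h(z)-h(\bar z)\ge2/3-4/B\ge1/2$.

(d) Gates with $i<j$ do not involve the altered coordinates. For $i=j$, the factor $\chi(z_j)$ equals $1$ near $z$, with or without $P$. For $i>j$, the factor $\sigma(z_{i-1})$ equals $0$ near $z$, with or without $P$.

For $|b|\le1$ we have $\|\nabla\psi(a,b)\|\le C\pi(a)$. So the $j$th summand of $H-H\circ P$ and its gradient are bounded by $C\pi(z_{j-1})\le C(\theta_j(z)+e^{7-\Gamma})$. Each later summand and its gradient are bounded by $Ce^{-\Gamma}$, and earlier summands vanish. Since $Pz\in Z$, part (a) applies at both $z$ and $Pz$, which gives the bound on $|\Delta|$. The gradient bound follows from $\|\nabla H\|\le3\sqrt N\le B$ and
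\[
B\nabla\Delta=\Delta\,\nabla H+(h\circ P)\,\nabla(H-H\circ P).\qedhere
\]
\end{proof}

\subsection{The recursion}

For a small absolute constant $\eps_0$ and a large absolute constant $A$, set
\[
Q=\frac{A\sqrt N}\alpha,\qquad\Gamma=10+\log(NQ),\qquad
\eps=\frac{\eps_0}B,\qquad\lambda=\frac\eps Q .
\]
Consider the tree of words $u$ over $\{1,\dots,N\}$ of length $|u|\le k$. Words of length $k$ are leaves, and the others are internal. Each nonroot node $u$ carries a vector $v_u\in\R^m$ of norm at most one, where $m$ is chosen later.

A point $x\in\R^{kNm}$ consists of vectors $x_{\ell,i}\in\R^m$ for $0\le\ell<k$ and $1\le i\le N$. We call $(x_{\ell,i})_i$ \emph{block $\ell$}. For internal $u$ with $|u|=\ell$, put
\[
z_{ui}(x)=\lambda^{-\ell}\ip{v_{ui}}{x_{\ell,i}},\qquad z^u=(z_{u1},\dots,z_{uN}).
\]
The domain is
\[
K=\{x:\ \|x_{\ell,i}\|\le B\lambda^\ell\text{ for all }\ell,i,\quad z^u(x)\in Z\text{ for all internal }u\}.
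\]
It is compact and convex, contains $0$, and lies in the ball of radius $2B\sqrt N$. Each constraint involves a single block.

Set $F_u=0$ for leaves and
\begin{equation}
F_u=h(z^u)+\eps\sum_{i=1}^N\theta_i(z^u)F_{ui}
\label{eq:recursion}
\end{equation}
for internal nodes. Let $F=F_\varnothing$. With weights $W_\varnothing=1$ and $W_{ui}=W_u\theta_i(z^u)$,
\begin{equation}
F=\sum_{u\text{ internal}}\eps^{|u|}W_u\,h(z^u).
\label{eq:expanded}
\end{equation}
Here $W_u$ depends only on blocks $\ell<|u|$, and $F_u$ only on blocks $\ell\ge|u|$. By Lemma~\ref{lem:gadget}(a), at each point of $K$ the nodes of positive weight form a path from the root.

\begin{lemma}[Convexity]
\label{lem:convex}
On $K$, the function $F$ is convex, $1\le F\le8$, and $\|\nabla F\|\le4Q^{k-1}$.
\end{lemma}

\begin{proof}
We show by induction from the leaves that, on $K$ and in every direction,
\[
0\le F_u\le8\qquad\text{and}\qquad\dot F_u^2\le64\ddot F_u .
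\]
A gate that vanishes at a point has zero first and second derivatives there. Thus at most one term of the sum in~\eqref{eq:recursion} contributes. Write it as $\theta G$ with $\theta=\omega^2$. Then $0\le F_u\le e^2+8\eps\le8$, and
\[
\dot F_u=\dot h+2\eps\omega\dot\omega G+\eps\theta\dot G,\qquad
\ddot F_u=\ddot h+\eps\bigl(\ddot\theta G+4\omega\dot\omega\dot G+\theta\ddot G\bigr).
\]
The induction hypothesis gives
\[
|4\omega\dot\omega\dot G|\le512\dot\omega^2+\theta\dot G^2/128\le512\dot\omega^2+\theta\ddot G/2.
\]
By Lemma~\ref{lem:gadget}(b), if $\eps_0=\eps B$ is small enough,
\begin{align*}
\ddot F_u&\ge\ddot h-\eps\bigl(8|\ddot\theta|+512\dot\omega^2\bigr)+\tfrac12\eps\theta\ddot G
\ge\tfrac12(\ddot h+\eps\theta\ddot G),\\
\dot F_u^2&\le3e^2\ddot h+768\eps^2\dot\omega^2+192\eps^2\theta\ddot G
\le32(\ddot h+\eps\theta\ddot G).
\end{align*}
This closes the induction. In particular $F$ is convex on $K$, and $F\ge h(z^\varnothing)\ge1$.

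Block $\ell$ of $\nabla F$ is $\sum_{|u|=\ell}\eps^\ell W_u\nabla_\ell F_u$, and at most one term is nonzero. Its norm is at most $(\eps/\lambda)^\ell(1+C\eps)\le2Q^\ell$. Summing over $\ell$ gives the last claim.
\end{proof}

\subsection{Smoothing and truncation}

Put $L_0=16(Q/\lambda)^{k-1}$ and $\mu=1/(64NB^2)$. The hard function is
\[
f(x)=E(x)+\frac\mu2\|x\|^2,\qquad
E(x)=\min_{p\in K}\Bigl\{F(p)+\frac{L_0}2\|x-p\|^2\Bigr\}.
\]
It is $\mu$-strongly convex and $(L_0+\mu)$-smooth on the whole space. The proximal point satisfies $p=\Pi_K(x-\nabla F(p)/L_0)$, where $\Pi_K$ is the projection onto $K$. Lemma~\ref{lem:convex} therefore gives
\begin{equation}
\|p-\Pi_Kx\|\le\lambda^{k-1}/4 .
\label{eq:displacement}
\end{equation}
A displacement of this size changes each $z_u$ by at most $1/4$.

Number the nonroot nodes $1,\dots,n$ in postorder: visit subtrees from left to right, and number each node immediately after its last child. Write $\#u$ for the number of $u$. Then $N^k\le n\le2N^k$, and node $n$ is the last child of the root.

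Let $K^t,F^t,E^t,f^t$ be the objects obtained by replacing $v_u$ with zero whenever $\#u>t$. They depend only on the first $t$ vectors, and Lemma~\ref{lem:convex} and~\eqref{eq:displacement} apply to them too. The symbol $z_u$ always refers to the original vectors. Define the open set
\[
O_s=\{x:\ |z_u(x)|<1\text{ whenever }\#u>s\}.
\]

\begin{lemma}[Local agreement]
\label{lem:local}
The set $K^t\cap O_s$ is the same for all $t\in\{s,\dots,n\}$. If $\Pi_{K^t}x\in O_s$ for one such $t$, then $\Pi_{K^t}x$ is the same for all of them.
\end{lemma}

\begin{proof}
On $O_s$, a coordinate numbered above $s$ lies in $(-1,1)\subset[-2,B]$, whether or not it is replaced with zero. If a constraint $z_{ui}\le z_{uj}+4$ with $j<i$ involves such a coordinate, then $\#(ui)>s$, and the constraint follows from $z_{uj}\ge-2$. The remaining constraints do not depend on $t$. The second claim holds because a locally nearest point of a convex set is its nearest point.
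\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

Call the vectors \emph{admissible} if they have unit norm and $|\ip{v_u}{v_{u'}}|\le1/B$ for $u\ne u'$.

\subsection{Masking the undisclosed directions}

\begin{lemma}[Masking]
\label{lem:mask}
Let the vectors be admissible, let $1\le t<n$, and let $p\in K\cap O_{t-1}$. Let $\zeta$ be in the normal cone of $K$ at $p$, and put $D=\nabla F(p)+\zeta$. Then
\[
\|D\|\ge\frac1{4B\sqrt N},\qquad
\|\nabla F(p)-\nabla F^t(p)\|\le\frac\alpha8\|D\|.
\]
\end{lemma}

\begin{proof}
Let $D_\ell$ be the norm of block $\ell$ of $D$, with $D_k=0$, and put $\xi=\sqrt N/Q=\alpha/A$. Unless stated otherwise, functions are evaluated at $p$.

\emph{Step 1: an unfinished chain has a large gradient.} If $u$ is internal, $|u|=\ell$, and $\min_iz_{ui}\le2$, then
\begin{equation}
Q^\ell W_u\le4B\sqrt N\,D_\ell .
\label{eq:large}
\end{equation}
To see this, assume $W_u>0$ and obtain $\bar p$ from $p$ by replacing block $\ell$ with $(B\lambda^\ell v_{ui})_i$. Then $z^u(\bar p)=\bar z$. By admissibility, $z^{u'}(\bar p)\in[-1,1]^N\subset Z$ for every other $u'$ of length $\ell$. Hence $\bar p\in K$.

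All gates vanish at $\bar z$, and $u$ is the only node of its length with positive weight. Convexity, the normal-cone inequality, and Lemma~\ref{lem:gadget}(c) give
\[
\ip D{p-\bar p}\ge F(p)-F(\bar p)=\eps^\ell W_u\bigl(F_u(p)-h(\bar z)\bigr)\ge\eps^\ell W_u/2 .
\]
The vector $p-\bar p$ lies in block $\ell$ and has norm at most $2B\sqrt N\lambda^\ell$. This proves~\eqref{eq:large}. Node $n$ is a child of the root and has $|z|<1$, so the case $u=\varnothing$ proves the first claim of the lemma.

\emph{Step 2: a leaf $u$ with $\#u>t$ has $W_u=0$.} Since $\#u\ge2$, the node numbered $\#u-1$ exists. It is the sibling immediately to the left of $u$ or of one of the ancestors of $u$. Its number is at least $t$, so its coordinate is below $1$. One of the gates in the product $W_u$ therefore vanishes.

\emph{Step 3: the error at one level.} Let $u_0,\dots,u_r$ be the internal nodes of positive weight, with $|u_\ell|=\ell$, and write $W_\ell=W_{u_\ell}$. If $u_\ell$ has no child numbered above $t$, set $\delta_\ell=0$. Otherwise let $u_\ell j$ be the first such child, and set
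\[
\delta_\ell=\theta_j(z^{u_\ell})+Ne^{-\Gamma}\le2.
\]
We claim that
\begin{equation}
Q^\ell W_\ell\delta_\ell\le4B\xi(D_\ell+D_{\ell+1}).
\label{eq:level}
\end{equation}
Assume $\delta_\ell>0$. Then~\eqref{eq:large} applies to $u_\ell$. Since $Ne^{-\Gamma}\le1/Q$, the second term of $\delta_\ell$ contributes at most $4B\xi D_\ell$.

If the first term is positive, then $u_\ell j$ has positive weight, so it is internal by Step 2. Its last child has number $\#(u_\ell j)-1\ge t$ and hence coordinate below $1$. Applying~\eqref{eq:large} to $u_\ell j$ gives
\[
Q^{\ell+1}W_\ell\,\theta_j(z^{u_\ell})\le4B\sqrt ND_{\ell+1},
\]
which proves~\eqref{eq:level}.

\emph{Step 4: summing the errors.} By Lemma~\ref{lem:gadget}(d), the gates of $F$ and $F^t$ agree near $p$. So~\eqref{eq:expanded} gives, near $p$,
\[
F-F^t=\sum_{u\text{ internal}}\eps^{|u|}W_u\Delta_u,
\]
where $\Delta_u$ is $h(z^u)$ minus its truncated version. Each $W_u$ is smooth and nonnegative, so terms with $W_u(p)=0$ have zero gradient at $p$. Block $\ell$ of the gradient is therefore zero for $\ell>r$, and for $\ell\le r$ it is
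\[
\eps^\ell W_\ell\nabla_\ell\Delta_{u_\ell}
+\sum_{\ell<\ell'\le r}\eps^{\ell'}\Delta_{u_{\ell'}}\nabla_\ell W_{\ell'} .
\]
By Lemma~\ref{lem:gadget}(d) and~\eqref{eq:level}, the first term has norm at most
\[
CQ^\ell W_\ell\delta_\ell/B\le C\xi(D_\ell+D_{\ell+1}).
\]

For $\ell'>\ell$, the only factor of $W_{\ell'}$ that depends on block $\ell$ is the gate $\vartheta=W_{\ell+1}/W_\ell$. Lemma~\ref{lem:gadget}(a) and $W_{\ell'}\le\vartheta W_\ell$ give
\[
\|\nabla_\ell W_{\ell'}\|\le C\lambda^{-\ell}W_{\ell'}/\sqrt\vartheta
\le C\lambda^{-\ell}\sqrt{W_\ell W_{\ell'}}.
\]
Because $\vartheta>0$, a child of $u_\ell$ has coordinate below $2$, so~\eqref{eq:large} gives $Q^{\ell-1}W_\ell\le4B\xi D_\ell$. Using $2\ell\le\ell-1+\ell'$, $\delta_{\ell'}\le2$, and~\eqref{eq:level}, the term indexed by $\ell'$ has norm at most
\begin{align*}
\frac CB\eps^{\ell'-\ell}Q^\ell\delta_{\ell'}\sqrt{W_\ell W_{\ell'}}
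&\le\frac CB\eps^{\ell'-\ell}\sqrt{Q^{\ell-1}W_\ell}\,\sqrt{Q^{\ell'}W_{\ell'}\delta_{\ell'}}\\
&\le C\xi\eps^{\ell'-\ell}(D_\ell+D_{\ell'}+D_{\ell'+1}).
\end{align*}
For each fixed $i=\ell'-\ell\ge0$, these bounds have Euclidean norm over $\ell$ at most $C\xi\eps^i\|D\|$. Summing over $i$ gives $\|\nabla F-\nabla F^t\|\le C\alpha\|D\|/A$. This $C$ does not depend on $A$ or $k$, so we may choose $A\ge8C$.
\end{proof}

\subsection{The oracle}

Let $s(x)$ be the largest number $\#u$ with $|z_u(\Pi_Kx)|>1/2$, or $0$ if there is none. Define
\[
g(x)=\nabla f^{\,t}(x),\qquad t=\min\{s(x)+1,n\}.
\]

\begin{lemma}
\label{lem:oracle}
If the vectors are admissible, then $g$ is an $\alpha$-oracle for $f$, and $f(0)-f^\star\le7$. Moreover, $s(x)<n$ implies $f(x)-f^\star\ge0.49$.
\end{lemma}

\begin{proof}
If $t=n$, the answer is exact. Otherwise $t=s(x)+1<n$, and $\Pi_{K^t}x=\Pi_Kx$ by Lemma~\ref{lem:local}. Let $p$ and $p^\circ$ be the proximal points of $x$ for $E^t$ and $E$, respectively. By~\eqref{eq:displacement}, both lie in $O_{t-1}$, where $K^t$ and $K$ agree. Thus $p\in K$, and
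\[
\nabla E^t(x)=L_0(x-p)=\nabla F^t(p)+\zeta
\]
for some $\zeta$ in the normal cone of $K$ at $p$.

Put $D=\nabla F(p)+\zeta$. Then $p$ is the proximal point of $p+D/L_0$ for $E$. Nonexpansiveness and Lemma~\ref{lem:mask} give
\[
\|g(x)-\nabla f(x)\|=\|\nabla E^t(x)-\nabla E(x)\|=L_0\|p-p^\circ\|
\le\|\nabla E^t(x)-D\|\le\frac\alpha8\|D\|.
\]
In particular $\|\nabla E(x)\|\ge(1-\alpha/4)\|D\|$. Also
\[
\nabla f(x)=(1+\mu/L_0)\nabla E(x)+\mu p^\circ,\qquad
\mu\|p^\circ\|\le\frac1{32B\sqrt N}\le\frac{\|D\|}8 .
\]
Hence $\|\nabla f(x)\|\ge\|D\|/2$, and~\eqref{eq:oracle} follows.

Lemma~\ref{lem:convex} gives $f(0)\le8$ and $f^\star\ge1$. If $s(x)<n$, then by~\eqref{eq:displacement} node $n$ has coordinate at most $3/4$ at the proximal point of $x$. Lemma~\ref{lem:gadget}(c) gives $f(x)\ge h(\bar z)+1/2$. The point with block $0$ equal to $(Bv_i)_i$ and all other blocks zero lies in $K$. Its $f$-value is at most $h(\bar z)+\mu NB^2/2=h(\bar z)+1/128$.
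\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m=\lceil8B^2\log(12n^2)\rceil$, and draw the $v_u$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Consider a method that makes fewer than $N^k$ queries. Counting its output, it produces points $x^1,x^2,\dots$, at most $n$ in total.

Run the method against the following simulation. At step $j$, compute $p^j=\Pi_{K^{j-1}}x^j$. Let $s_j$ be the largest number $\#u\le j-1$ with $|z_u(p^j)|>1/2$, or $0$ if there is none, and answer $\nabla f^{s_j+1}(x^j)$. This answer uses only the first $j$ vectors. By induction, $p^j$ is independent of all $v_u$ with $\#u\ge j$.

For such $u$, the coordinate $z_u(p^j)$ is the inner product of $v_u$ with an independent vector of norm at most $B$. Hoeffding's inequality gives
\[
\Pr\bigl[|z_u(p^j)|>1/2\bigr]\le2e^{-m/(8B^2)}.
\]
It also gives $\Pr[|\ip{v_u}{v_{u'}}|>1/B]\le2e^{-m/(2B^2)}$ for any two distinct nodes. So, outside an event of probability $3n^2e^{-m/(8B^2)}\le1/4$, the vectors are admissible and $|z_u(p^j)|\le1/2$ whenever $\#u\ge j$.

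In that case $p^j\in O_{j-1}$. Lemma~\ref{lem:local} gives $p^j=\Pi_Kx^j$, and hence $s(x^j)=s_j<n$ for every $j$. The simulation then coincides with the run against $g$. By Lemma~\ref{lem:oracle}, the output has gap at least $0.49>7/20$, so the method fails. Averaging yields a fixed admissible choice of vectors on which it fails with probability at least $3/4$.

It remains to check the parameters. Since $\Gamma\le C\gamma$, the dimension is $kNm\le Ck^2N^3\gamma^3$, and
\[
\frac{L_0+\mu}\mu=1+1024NB^2\Bigl(\frac{Q^2}\eps\Bigr)^{k-1}
\le CN^3\gamma^2\Bigl(\frac{CN^2\gamma}{\alpha^2}\Bigr)^{k-1}.
\]
A larger $\kappa$ only enlarges the class. For a larger $d$, add $\frac\mu2\|\cdot\|^2$ in the extra coordinates and report that part of the gradient exactly. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

Since $T$ is nondecreasing in $\alpha$, assume $\alpha\le1/2$; also assume $\eta<1/2$. Fix $N$ so large that $\Lambda=CN^2\gamma/\alpha^2$ satisfies $N\ge\Lambda^{(1-\eta)/2}$. Take the largest $k$ allowed by the second inequality in~\eqref{eq:conditions}. Then $k=O(\log\kappa)$, so dimension $O_{\alpha,\eta}(\log^2\kappa)$ satisfies the first. By maximality, $\Lambda^k>\kappa/(CN^3\gamma^2)$. Thus $N^k\ge\kappa^{1/2-\eta}$ for large $\kappa$. \qed

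\begin{remark}[Approximate values]
\label{rem:values}
The simulation is unaffected if the oracle also reports $f^t(x)$. When $t<n$, both proximal points in Lemma~\ref{lem:oracle} lie in $K\cap O_{t-1}=K^t\cap O_{t-1}$. On this set, \eqref{eq:expanded} and Lemma~\ref{lem:gadget}(d) give $|F-F^t|\le C/B$. Hence
\[
|f^t(x)-f(x)|\le C/B\le(C/N)\bigl(f(x)-f^\star\bigr).
\]
Taking $N\ge C/\alpha$ extends Corollary~\ref{cor:fixed} to oracles that report values with error at most $\alpha(f(x)-f^\star)$.
\end{remark}

\section{Proofs of the upper bounds}
\label{app:upper}

Every halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \citep{grunbaum}. We use the following standard consequence.

\begin{lemma}[Centroid cuts]
\label{lem:centroid}
Let $X\subset\R^{d'}$ be a convex body and let $0<\nu<1$. Starting from $X$, at step $t$ take the centroid $x_t$ of the current body and any vector $a_t$, and keep the part where $\ip{a_t}{q-x_t}\le0$. Stop when $a_t=0$ or after $\lceil3d'\log(1/\nu)\rceil$ steps. Then for every $q\in X$ there are $t$ and $q'\in q+\nu(X-q)$ with $\ip{a_t}{q'-x_t}\ge0$.
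\end{lemma}

\begin{proof}
This is immediate if some $a_t=0$. Otherwise the final body has smaller volume than $q+\nu(X-q)\subset X$, so some point of that set was removed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $P_r(y)$ minimize $f(p)+\|p-y\|^2/(2r)$, and put $G_r(y)=(y-P_r(y))/r=\nabla f(P_r(y))$. The map $G_r$ is $1/r$-Lipschitz. Monotonicity and smoothness of $\nabla f$ give
\begin{equation}
\|G_r(y)\|\le\|\nabla f(y)\|\le(1+Lr)\|G_r(y)\|.
\label{eq:compare}
\end{equation}
An \emph{$(r,\beta)$-solver} is a procedure that, given $y$, returns $p$ with
\[
\|p+r\nabla f(p)-y\|\le\beta r\|G_r(y)\|.
\]
Since $\nabla f(p)=G_r(p+r\nabla f(p))$, its output has $\|\nabla f(p)\|\ge(1-\beta)\|G_r(y)\|$. So for $\beta\le1/3$,
\begin{equation}
\|y-p-r\nabla f(p)\|\le\tfrac r2\|\nabla f(p)\|.
\label{eq:solver}
\end{equation}
If $Lr\le1/100$ and $\alpha\le1/100$, the step $p=y-rg(y)$ is an $(r,1/30)$-solver. Indeed, its residual is $r\|\nabla f(p)-g(y)\|\le r(Lr(1+\alpha)+\alpha)\|\nabla f(y)\|$, and~\eqref{eq:compare} applies.

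The next lemma obtains an accurate proximal point from a crude solver at a finer scale. Its accuracy does not depend on the tolerance of that solver, which prevents errors from multiplying across scales.

\begin{lemma}
\label{lem:locate}
Let $\alpha\le1/2$, $R\le1/\mu$, and $s=4\alpha^2R$. Given $y$, one can compute $\widehat q$ with
\[
\|\widehat q-P_R(y)\|\le4\sqrt{sR}\,\|G_R(y)\|
\]
using at most $M=Cd\log(\kappa/\alpha)$ calls to an $(s,1/3)$-solver and $M+1$ further queries.
\end{lemma}

\begin{proof}
Write $p^\star=P_R(y)$ and $G=G_R(y)$. Query $g(y)$, and return $y$ if it is zero. Otherwise let $X$ be the ball about $y$ of radius $2R\|g(y)\|$. By~\eqref{eq:compare}, $X$ contains $p^\star$ and has radius at most $3R(1+LR)\|G\|$.

Run Lemma~\ref{lem:centroid} with $\nu=s/(30R(1+LR))$. At the centroid $x_t$, call the solver to obtain $p_t$, and cut with
\[
a_t=g(p_t)+(x_t-y)/R.
\]
Return the minimizer $\widehat q$ over $X$ of
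\[
\Phi(q)=\max_t\Bigl\{\ip{a_t}{q-x_t}+\frac{\|q-x_t\|^2}{4R}+\frac s{100}\|a_t\|^2\Bigr\}.
\]
For each $q\in X$, Lemma~\ref{lem:centroid} supplies $t$ with $\ip{a_t}{q-x_t}\ge-s\|G\|\|a_t\|/5$. Hence $\Phi\ge-s\|G\|^2$ on $X$.

We next bound $\Phi(p^\star)$. Fix $t$, and put $w=\nabla f(p_t)$ and $\delta=\|x_t-p^\star\|$. Monotonicity gives $\ip{w-G}{p_t-p^\star}\ge0$. Together with~\eqref{eq:solver}, this yields
\[
\ip{w-G}{x_t-p^\star}\ge\ip{w-G}{x_t-p_t}
\ge\tfrac s2\|w\|^2-\tfrac{3s}2\|G\|\|w\|
\ge\tfrac s4\|w\|^2-\tfrac{9s}4\|G\|^2 .
\]
Now $a_t=(g(p_t)-w)+(w-G)+(x_t-p^\star)/R$, and $\alpha\|w\|\delta\le\delta^2/(2R)+s\|w\|^2/8$. Therefore
\[
\ip{a_t}{x_t-p^\star}\ge\frac{\delta^2}{2R}+\frac s8\|w\|^2-\frac{9s}4\|G\|^2 .
\]
Also $\|a_t\|^2\le12\|w\|^2+3\|G\|^2+3\delta^2/R^2$ and $s\le R$. These inequalities give $\Phi(p^\star)\le3s\|G\|^2$. Finally, strong convexity of $\Phi$ yields
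\[
\frac{\|\widehat q-p^\star\|^2}{4R}\le\Phi(p^\star)-\Phi(\widehat q)\le4s\|G\|^2.\qedhere
\]
\end{proof}

Put
\[
\rho=(2\alpha)^{-2/3},\qquad
J=\Bigl\lceil\frac{\log(100\kappa)}{\log\rho}\Bigr\rceil,\qquad
r_j=\frac{\rho^{j-J}}\mu,\qquad
\beta_j=\frac1{30}+\frac{8\max\{j,0\}}{\sqrt\rho}.
\]
For small enough $c$, the hypothesis $\alpha\le c/\log^3\kappa$ ensures $\alpha\le1/100$ and $\beta_J\le1/3$. We construct an $(r_j,\beta_j)$-solver for each $-2\le j\le J$. For $j\le0$ we have $Lr_j\le1/100$, so one gradient step suffices.

For $j\ge1$, let $R=r_j$, $r=r_{j-1}$, and $s=r_{j-3}=4\alpha^2R$. Given $y$, apply Lemma~\ref{lem:locate} with the solver at level $j-3$. Then call the solver at level $j-1$ once, at
\[
y'=\widehat q+(r/R)(y-\widehat q),
\]
and return its output $p$.

To verify the tolerance, keep the notation $p^\star,G$ of the lemma and put $\delta=4/\sqrt\rho\le1$. The point $y^\star=p^\star+rG$ satisfies $G_r(y^\star)=G$, and
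\[
\|y'-y^\star\|\le\|\widehat q-p^\star\|\le\delta r\|G\|.
\]
Thus $\|G_r(y')\|\le(1+\delta)\|G\|$, and
\[
\|(p-p^\star)+r(\nabla f(p)-G)\|
\le\bigl(\beta_{j-1}(1+\delta)+\delta\bigr)r\|G\|\le\beta_jr\|G\|.
\]
Since $\ip{p-p^\star}{\nabla f(p)-G}\ge0$ and $R\ge r$,
\[
\|p+R\nabla f(p)-y\|=\|(p-p^\star)+R(\nabla f(p)-G)\|
\le\frac Rr\|(p-p^\star)+r(\nabla f(p)-G)\|\le\beta_jR\|G\|.
\]

Let $S_j\ge1$ bound the number of queries at level $j$. Then $S_j\le S_{j-1}+3MS_{j-3}$, so induction gives $S_j\le(1+(3M)^{1/3})^{j+2}$. Consequently
\[
S_J\le(24M)^{(J+2)/3},\qquad
\frac{J+2}3\le1+\frac{\log(100\kappa)}{2\log(1/(2\alpha))}.
\]
At the top level $r_J=1/\mu$. By convexity, \eqref{eq:solver}, and strong convexity, its output satisfies
\[
f(y)-f(p)\ge\ip{\nabla f(p)}{y-p}\ge\frac{\|\nabla f(p)\|^2}{2\mu}\ge f(p)-f^\star .
\]
Each call therefore halves the gap, and $\lceil\log_2(1/\tau)\rceil$ calls suffice. \qed

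\subsection{Proof of Proposition~\ref{prop:quadratic}}

Write $\nabla f(x)=Ax-b$. If any answer is zero, that query is the minimizer and we stop. Put $\varrho=\|g(0)\|/(1-\alpha)$, so that $\|b\|\le\varrho\le2\|b\|/(1-\alpha)$. Apply Lemma~\ref{lem:centroid} to the body
\[
X=\{(A',b'):\ A'\text{ symmetric},\ \mu I\preceq A'\preceq LI,\ \|b'\|\le\varrho\},
\]
which has dimension $d(d+3)/2$. At the centroid $(A_t,b_t)$, query $x=A_t^{-1}b_t$ and keep the pairs with $\ip{g(x)}{A'x-b'}\ge0$. This cut passes through the centroid, and $\|x\|\le\varrho/\mu$.

Taking $q=(A,b)$ in the lemma gives a query $x$ and a pair $(A',b')$ with
\[
\ip{g(x)}{A'x-b'}\le0,\qquad\|A'x-b'-\nabla f(x)\|\le3\nu\kappa\varrho .
\]
By~\eqref{eq:oracle}, the angle between $g(x)$ and $\nabla f(x)$ has cosine at least $\sqrt{1-\alpha^2}\ge1-\alpha$. Hence $(1-\alpha)\|\nabla f(x)\|\le3\nu\kappa\varrho$.

Return the query $\widehat x$ with the smallest $\|g\|$. Then $\|\nabla f(\widehat x)\|\le12\nu\kappa\|b\|/(1-\alpha)^3$. We have $f(\widehat x)-f^\star\le\|\nabla f(\widehat x)\|^2/(2\mu)$ and $f(0)-f^\star\ge\|b\|^2/(2L)$. So $\nu=(1-\alpha)^3\sqrt\tau/(12\kappa^{3/2})$ suffices. \qed

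\section{Proof of Theorem~\ref{thm:frontier}}
\label{app:frontier}

Put $Y=\log\kappa/\log(d/\alpha)$. The hypotheses give $Y\ge1/2$, and $d$ is large when $\kappa_0$ is large.

\paragraph{Lower bound.}
Apply Theorem~\ref{thm:lower} with $N=\lfloor d^{1/8}\rfloor$ and $k=1+\lfloor Y/6\rfloor$. Then $Y/6\le k\le3Y$ and $\gamma\le\log(d/\alpha)\le2\log\kappa$. For large $\kappa_0$,
\[
Ck^2N^3\gamma^3\le18Cd^{3/8}\log^3\kappa\le18Cd^{7/8}\le d .
\]
Also $CN^3\gamma^2\le\sqrt\kappa$, and
\[
(CN^2\gamma/\alpha^2)^{k-1}\le(d/\alpha)^{3(k-1)}\le\sqrt\kappa .
\]
Both conditions in~\eqref{eq:conditions} hold, so $\log T\ge k\log N\ge cY\log d$.

\paragraph{Upper bound.}
Suppose first that $\alpha\ge1/d$. Smoothness gives
\[
f(x-g(x)/L)\le f(x)-\frac{\|\nabla f(x)\|^2-\|g(x)-\nabla f(x)\|^2}{2L}
\le f(x)-\frac{1-\alpha^2}\kappa\bigl(f(x)-f^\star\bigr).
\]
Thus $T\le C\kappa$. In this case $\log\kappa\le2Y\log d$, as required.

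Now suppose $\alpha<1/d$. Then $\alpha<\log^{-6}\kappa$, so Theorem~\ref{thm:upper} applies with $\tau=1/20$. The base in its bound is at most $d^2$. Since $\log(d/\alpha)\le4\log(1/(2\alpha))$ and $Y\ge1/2$, the exponent is at most $6Y$. Therefore $\log T\le CY\log d$. \qed

\end{document}
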